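# Long-Run Priorities under Deadline-Rigid Worst-Case Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the flexibility of state-based scheduling, introduced by Xu and Andersland, can enforce priorities over time. Flows of unit-sized tasks hold deadline-rigid worst-case services, such as service curves, that are schedulable at capacity $c$. A causal scheduler of capacity $c'$ must guarantee these services. It *honors* a class of flows if the class's backlog never exceeds what any sequence of feasible schedules at capacity $c$ would leave. We show that $m$ nested classes can be honored in every such system if and only if $c'\ge(2-1/m)c$. Against a clairvoyant benchmark, the threshold becomes $(2-2^{-m})c$. These thresholds also govern weighted delay. For weights in $[1,W]$ and fixed $c'/c\in[1,2)$, the best worst-case competitive ratio is $\Theta(W^{1/(m+1)})$, where $m$ is the number of classes that can be honored. In particular, against feasible schedules at equal capacity it is $\Theta(\sqrt W)$, and merging the flows into two classes attains it. In contrast, the work-conserving rule that always selects the priority vertex of the feasible permutohedron has ratio $\Theta(W)$ at every fixed capacity ratio. All lower bounds hold for service curves, and the general ones also hold for randomized schedulers.

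## I. Introduction

When a slot-timed server owes its flows no guarantees, priorities are easy to enforce. Serving the highest-priority task first minimizes, at every time, the backlog of the top flow, that of the top two flows, and so on. Xu and Andersland [1], [2] determined what freedom remains when the flows do hold worst-case guarantees. Their state-based framework identifies every *feasible schedule*, that is, every decision for the current slot that keeps all guarantees attainable. For a fixed total service these schedules form a permutohedron, and each priority order corresponds to a vertex.

This settles priorities within one slot. But the vertex selected now shapes the permutohedra of later slots, and [1] does not analyze the cumulative effect on priorities. We take up two questions: How many priority levels can be sustained over time? and What is lost when there are more? We answer both for deadline-rigid services, which include the min-plus services, dual-curve services, and service curves of [1].

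### A. Two Capacity Thresholds

A hierarchy of $m+1$ priority levels defines $m$ nested classes, each consisting of the flows at or above one of the top $m$ levels. We ask that each class have the least backlog it could have at capacity $c$, at all times and for all arrivals.

There are two natural meanings of "could have." The *state-based benchmark* ranges over sequences of feasible schedules, and so over everything that the framework permits. The *clairvoyant benchmark* need only meet the deadlines of the tasks that actually arrive.

Against the state-based benchmark, one class costs nothing, because a two-class rule from [1] turns out to be optimal at all times. A second class already requires $50\%$ more capacity in the worst case. In general, $m$ classes require exactly $2-1/m$ times the capacity against the state-based benchmark, and exactly $2-2^{-m}$ times against the clairvoyant one.

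### B. Weighted Delay

When capacity falls short, we measure the loss by weighted delay, with flow weights in $[1,W]$. The best competitive ratio, in the worst case over systems, is a power of $W$. Its exponent drops at each threshold and is constant in between.

| $c'/c$ | State-based benchmark | Clairvoyant benchmark |
|---|---|---|
| $[1,\,3/2)$ | $\Theta(W^{1/2})$ | $\Theta(W)$ |
| $[3/2,\,5/3)$ | $\Theta(W^{1/3})$ | $\Theta(W^{1/2})$ |
| $[5/3,\,7/4)$ | $\Theta(W^{1/4})$ | $\Theta(W^{1/2})$ |
| $[7/4,\,9/5)$ | $\Theta(W^{1/5})$ | $\Theta(W^{1/3})$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $\ge 2$ | $1$ | $1$ |

The implied constants depend only on $c'/c$. The work-conserving priority vertex rule of [1] has ratio $\Theta(W)$ at every fixed $c'/c\ge1$. So that rule can be improved, and the table shows by how much.

Section II sets up the model and the benchmarks. Sections III and IV treat one class and nested classes, and Section V treats weighted delay. Section VI discusses non-rigid services and earlier work, and Section VII concludes.

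## II. The Service Model

In this section, we restate the part of [1] that we need in terms of tasks and deadlines, and then define the benchmarks.

### A. Deadline-Rigid Services

Slots are numbered $0,1,2,\ldots$. *Time* $t$ is the instant just before the arrivals of slot $t$, and $[i,j)$ consists of slots $i,\ldots,j-1$. In each slot, finitely many unit-sized tasks arrive from a finite set $\Omega$ of flows, and they may be served in that same slot. Each flow is served first come, first served. Initially queued tasks count as arrivals in slot $0$.

For flow $\omega$, let $q_t^\omega$ and $d_t^\omega$ count the tasks that have arrived and been served by time $t$. The other $b_t^\omega:=q_t^\omega-d_t^\omega$ tasks are *pending*. For a class $\Gamma\subseteq\Omega$, we write $x^{\langle\Gamma\rangle}$ for $\sum_{\omega\in\Gamma}x^\omega$.

A *path* specifies all arrivals. A *run* of capacity $c$ on a path specifies at most $c$ tasks to serve in each slot. Capacities are positive integers. A scheduler is *causal* if it does not use future arrivals, and *work-conserving* if it always serves as many tasks as it can.

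A *worst-case service* maps a flow's arrival vector $\boldsymbol q=[q_t]$ to a non-decreasing integer vector $\boldsymbol\psi(\boldsymbol q)$ with $\boldsymbol 0\le\boldsymbol\psi(\boldsymbol q)\le\boldsymbol q$. It is *guaranteed* if $\boldsymbol d\ge\boldsymbol\psi(\boldsymbol q)$ on every path. We call the flow's first $\psi_j(\boldsymbol q)$ tasks **$j$-urgent**, since they must be served by time $j$. A task's *deadline* is the least $j$ for which it is $j$-urgent, or $\infty$ if there is none.

The service is *deadline-rigid* if the deadline of the $h$th task depends only on the arrival slots of the first $h$ tasks. Deadlines are then known on arrival. They are also non-decreasing within each flow, so earliest-deadline-first (EDF) order, with ties broken by order of arrival, respects each flow's own order.

A *system* assigns a service to every flow. According to [1, Sec. IV], it is *schedulable* at capacity $c$ if and only if

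$$\sum_{\omega\in\Omega}\max_{\boldsymbol q^\omega}\big(\psi_j^\omega(\boldsymbol q^\omega)-q_i^\omega\big)^+\le c(j-i)\qquad\forall\, i\le j. \tag{1}$$

So, on every path, at most $c(j-i)$ tasks that are $j$-urgent arrive from time $i$ on. Until Section VI, all systems are deadline-rigid and satisfy (1).

**[Service Curves]** For an initially empty flow, a non-decreasing integer vector $\boldsymbol v$ with $v_0=0$ defines the *service curve* guarantee [3]

$$\psi_j(\boldsymbol q)=\min_{i\le j}\,(q_i+v_{j-i}). \tag{2}$$

This service is deadline-rigid [1, Sec. VIII]. Since $\psi_j(\boldsymbol q)-q_i\le v_{j-i}$, a system of service curves satisfies (1) whenever $v_j^{\langle\Omega\rangle}\le cj$ for all $j$. A flow with $\boldsymbol v=\boldsymbol 0$ has no guarantee.

### B. Safe Runs

For $j\ge t$, let $u_t(j)$ be the number of $j$-urgent tasks that a run leaves pending at time $t$. Let $r_t(j)$ be the largest number of $j$-urgent tasks that can arrive from time $t$ on, given the arrivals so far. The reserve $r_t(j)$ does not depend on the run, and (1) gives $r_t(j)\le c(j-t)$. We call the run **safe** at time $t$ if

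$$u_t(j)+r_t(j)\le c(j-t)\qquad\forall\, j\ge t. \tag{3}$$

Taking $j=t$ shows that a run that is always safe misses no deadline. The next lemma is the deadline-rigid case of the feasibility characterization in [1]. We prove it for completeness.

**Lemma 1.** *If a causal scheduler of capacity $c$ guarantees the system, its runs are always safe. Conversely, every run is safe at time $0$, and a run that is safe at time $t$ is safe at time $t+1$ if slot $t$ is served by work-conserving EDF at capacity $c$.*

*Proof.* If (3) fails, then on a continuation attaining $r_t(j)$, more than $c(j-t)$ tasks must be served in $[t,j)$. This proves the first claim. Safety at time $0$ follows from $u_0(j)=0$.

Now fix $j\ge t+1$, and suppose that $a$ tasks that are $j$-urgent arrive in slot $t$. Then $a+r_{t+1}(j)\le r_t(j)$. If EDF leaves no $j$-urgent task pending, the required inequality is just $r_{t+1}(j)\le c(j-t-1)$. Otherwise EDF serves $c$ such tasks, and

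$$u_{t+1}(j)+r_{t+1}(j)\le u_t(j)-c+r_t(j)\le c(j-t-1).\qquad\blacksquare$$

So the feasible schedules of [1] are exactly the decisions that keep the run safe.

Suppose that only one flow has a guarantee, given by a curve $\boldsymbol v$, and that its buffer is empty at some time $i\le t$. On every continuation, (2) gives $\psi_j\le d_i+v_{j-i}$ for this flow. Hence

$$u_t(j)+r_t(j)\le\big(v_{j-i}-(d_t-d_i)\big)^+. \tag{4}$$

### C. Two Benchmarks

**Definition 2.** *On a given path, the **state-based benchmark** consists of all runs of capacity $c$ that are always safe. The **clairvoyant benchmark** consists of all runs of capacity $c$ that meet every deadline. A scheduler **honors** class $\Gamma$ against a benchmark if, on every path and at every time $t$, its backlog $b_t^{\langle\Gamma\rangle}$ is at most that of every run in the benchmark.*

The state-based runs are exactly those produced by causal schedulers of capacity $c$ that guarantee the system. Indeed, by Lemma 1, a scheduler can follow any one such run while the arrivals match its path, and switch to EDF when they do not.

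A randomized scheduler must guarantee the system with probability one. Its backlogs and costs are measured in expectation, on paths fixed in advance.

**[Targets]** Call a run of capacity $c$ on $[0,t)$ *admissible* if it satisfies the following condition at each of the times $0,\ldots,t$:

- for the state-based benchmark, (3);
- for the clairvoyant benchmark, (3) with the reserve term deleted.

In both cases, every initial segment of a benchmark run is admissible, as is every initial segment of an admissible run. By Lemma 1, admissible runs exist.

Let the **target** $g_t(\Gamma)$ be the largest number of tasks from $\Gamma$ served by an admissible run on $[0,t)$. It depends only on the arrivals before time $t$, and

$$g_0(\Gamma)=0,\qquad g_t(\Gamma)\le q_t^{\langle\Gamma\rangle},\qquad g_{t+1}(\Gamma)\le g_t(\Gamma)+c. \tag{5}$$

A scheduler honors $\Gamma$ if it always maintains $d_t^{\langle\Gamma\rangle}\ge g_t(\Gamma)$.

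## III. One Class

In this section, we show that a single class can be honored against the state-based benchmark without extra capacity.

The **two-class rule** for $\Gamma$ is work-conserving at capacity $c$. In each slot, it serves as many tasks from $\Gamma$ as it can while keeping the run safe, and it uses EDF order both inside and outside $\Gamma$. By Lemma 1, some safe work-conserving decision exists. Rearranging a decision into EDF order within each of the two classes increases no $u_{t+1}(j)$. So the rule is well defined and guarantees the system. In the terms of [1, Sec. VI], it selects the per-class max-slack schedule at the vertex that favors $\Gamma$.

**Theorem 3.** *For the state-based benchmark, the two-class rule for $\Gamma$ achieves $d_t^{\langle\Gamma\rangle}=g_t(\Gamma)$ on every path and at every time.*

Thus the state-based benchmark for a class involves no hindsight. Honoring $\Gamma$ means never doing worse for $\Gamma$ than this one causal rule would.

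*Proof of Theorem 3.* The rule's run is admissible, so $d_t^{\langle\Gamma\rangle}\le g_t(\Gamma)$. Suppose that $t$ is the first time at which the inequality is strict. By (5), in slot $t-1$ the rule serves fewer than $c$ tasks from $\Gamma$ and leaves one pending. Being work-conserving, it serves $c$ tasks in all, including one from outside $\Gamma$.

In EDF order, let $x$ be the last outside task served in that slot, and let $y$ be the first task of $\Gamma$ left pending. Serving $y$ instead of $x$ must violate (3) for some $j\ge t$. So $x$ is $j$-urgent, $y$ is not, and the rule's run satisfies

$$u_t(j)+r_t(j)=c(j-t).$$

In particular, all outside tasks served in slot $t-1$ are $j$-urgent, and all $j$-urgent tasks pending at time $t$ are outside $\Gamma$.

Let $i<t$ be the earliest time such that, in every slot of $[i,t)$, the rule serves $c$ tasks and all outside tasks among them are $j$-urgent. No $j$-urgent outside task is pending at time $i$. This is clear if $i=0$. Otherwise, slot $i-1$ either emptied the system or served an outside task that is not $j$-urgent.

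Let $V$ count the $j$-urgent outside tasks arriving in $[i,t)$. The rule serves exactly $V-u_t(j)$ outside tasks in this interval.

Now take an admissible run attaining $g_t(\Gamma)$. By (3) and the equality above, it leaves at most $u_t(j)$ tasks that are $j$-urgent pending at time $t$. So, in $[i,t)$, it serves at least as many outside tasks as the rule does, and hence at most as many from $\Gamma$. By time $i$ it has served at most $g_i(\Gamma)=d_i^{\langle\Gamma\rangle}$ tasks from $\Gamma$. It follows that $g_t(\Gamma)\le d_t^{\langle\Gamma\rangle}$, a contradiction. $\blacksquare$

## IV. Nested Classes

In this section, we find the capacity needed to honor $m$ nested classes at once. Let

$$\kappa_m:=\begin{cases}2-1/m&\text{for the state-based benchmark, } m\ge1,\\ 2-2^{-m}&\text{for the clairvoyant benchmark, } m\ge0.\end{cases}$$

**Theorem 4.** *Fix either benchmark and capacities $c$ and $c'$.*

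*(a) Suppose that $c'\ge\kappa_m c$. For every deadline-rigid system schedulable at capacity $c$, and all classes $\Gamma_1\supseteq\cdots\supseteq\Gamma_m$, a deterministic, causal, work-conserving scheduler of capacity $c'$ guarantees the system and honors all $m$ classes.*

*(b) Suppose that $c'<\kappa_m c$ and $m\ge1$. There are a system of service curves schedulable at capacity $c$, and $m$ nested classes, for which no causal scheduler of capacity $c'$ does both, even if it is randomized.*

We first construct the scheduler, and then the systems that show its capacity to be necessary.

### A. The Scheduler

The scheduler gives each class only what its target demands, and spends the remaining capacity on deadlines. In slot $t$, it performs steps $m,m-1,\ldots,0$ in this order.

- **Step $k$, for $k\ge1$.** Serve tasks from $\Gamma_k$ in EDF order until the number ever served from $\Gamma_k$ is at least $g_{t+1}(\Gamma_k)$.
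- **Step $0$.** Serve tasks from $\Omega$ in EDF order until $c'$ have been served in this slot or none remains.

The scheduler is causal, because $g_{t+1}$ is determined once the tasks of slot $t$ have arrived. For the state-based benchmark, Theorem 3 shows that the targets can be obtained by simulating $m$ copies of the two-class rule.

**Lemma 5.** *In every slot, steps $m,\ldots,1$ can be completed, and together they serve at most $c$ tasks. Hence $d_t^{\langle\Gamma_k\rangle}\ge g_t(\Gamma_k)$ for all $t$ and $k$.*

*Proof.* We use induction on $t$. By (5), at the start of slot $t$ each class is at most $c$ short of its next target, and it has enough tasks to reach that target. Every task served in steps $m,\ldots,k$ belongs to $\Gamma_k$. So, if step $k$ serves anything, the slot's total at the end of that step equals the initial shortfall of $\Gamma_k$, which is at most $c$. $\blacksquare$

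It remains to show that no deadline is missed. The idea is that each class can divert at most one interval's worth of slack from the urgent tasks, while all classes together divert at most $c$ tasks per slot.

*Proof of Theorem 4(a).* Suppose that a $j$-urgent task is pending at time $j$. For the rest of the proof, *urgent* means $j$-urgent. Let $i<j$ be the last time before $j$ at which no urgent task is pending. Put $L:=j-i$, and let $U$ count the urgent tasks arriving in $[i,j)$. By (1), $U\le cL$.

Every slot of $[i,j)$ ends with an urgent task pending. So each serves $c'$ tasks, and step $0$ serves only urgent ones. Let $X_k$ count the non-urgent tasks served by step $k$ during $[i,j)$, and let $X:=\sum_{k=1}^m X_k$. Fewer than $U$ urgent tasks are served in the interval, so

$$c'L<X+U. \tag{6}$$

Consider a $k$ with $X_k>0$. Let $s_k-1$ be the last slot of $[i,j)$ in which step $k$ serves a non-urgent task. Write

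$$U=U_{\rm in}+U_{\rm out}+N,$$

where $U_{\rm in}$ and $U_{\rm out}$ count the urgent arrivals in $[i,s_k)$ inside and outside $\Gamma_k$, and $N$ counts those in $[s_k,j)$.

At the end of step $k$ in slot $s_k-1$, exactly $g_{s_k}(\Gamma_k)$ tasks from $\Gamma_k$ have been served. No urgent task of $\Gamma_k$ remains, because the step follows EDF order. At least $g_i(\Gamma_k)$ tasks from $\Gamma_k$ had been served by time $i$, so

$$U_{\rm in}+X_k\le g_{s_k}(\Gamma_k)-g_i(\Gamma_k).$$

Take an admissible run attaining $g_{s_k}(\Gamma_k)$. It serves at most $g_i(\Gamma_k)$ tasks from $\Gamma_k$ by time $i$, and therefore at least $U_{\rm in}+X_k$ during $[i,s_k)$.

Let $\rho:=r_{s_k}(j)$ for the state-based benchmark and $\rho:=0$ for the clairvoyant one. At time $s_k$, this run leaves at most $c(j-s_k)-\rho$ urgent tasks pending. So, during $[i,s_k)$, it also serves at least $U_{\rm out}-c(j-s_k)+\rho$ tasks from outside $\Gamma_k$. Its total service in that interval is at most $c(s_k-i)$. Rearranging gives

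$$X_k\le cL-U+N-\rho. \tag{7}$$

*The state-based benchmark.* The actual path is one possible continuation at time $s_k$, so $\rho\ge N$. By (7), $X_k\le cL-U$, which also holds when $X_k=0$. Therefore $X/m+U\le cL$. Lemma 5 gives $X\le cL$, so

$$X+U=\Big(\frac Xm+U\Big)+\Big(1-\frac1m\Big)X\le\Big(2-\frac1m\Big)cL.$$

This contradicts (6).

*The clairvoyant benchmark.* By (1), $N\le c(j-s_k)$. So (7) gives

$$X_k\le 2cL-U-c(s_k-i).$$

List the steps with $X_k>0$ in non-decreasing order of $s_k$. Let $Y_l$ be the sum of the first $l$ of these $X_k$, with $Y_0=0$. If the $l$th step listed is $k$, all tasks counted by $Y_l$ are served in $[i,s_k)$. By Lemma 5, $Y_l\le c(s_k-i)$. Hence

$$Y_l-Y_{l-1}\le 2cL-U-Y_l.$$

By induction, $Y_l\le(1-2^{-l})(2cL-U)$. At most $m$ steps are listed, so

$$X+U\le(2-2^{1-m})cL+2^{-m}U\le(2-2^{-m})cL.$$

This also contradicts (6).

So the system is guaranteed, and by Lemma 5 all classes are honored. $\blacksquare$

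### B. Two Families of Systems

Our lower bounds use arrivals that can be repeated indefinitely. For $1\le D\le P$, define the **staircase** with parameters $(K,D,P)$ by

$$v_j=K\left\lfloor\frac{j+P-D}{P}\right\rfloor. \tag{8}$$

Suppose that a flow with this curve receives batches of $K$ tasks at least $P$ slots apart. Then a batch arriving in slot $a$ has deadline exactly $a+D$. To see this, note that at $j=a+D$ we have $q_j-q_i\le v_{j-i}$ for every $i\le j$, so (2) gives $\psi_j=q_j$. For $j<a+D$, (2) gives $\psi_j\le q_a$.

Fix $M\ge1$. Time is divided into **episodes** of length $2T$, and times within an episode are measured from its start. There are times $0=t_0<t_1<\cdots<t_M\le T$, and $[t_{k-1},t_k)$ is called *phase $k$*.

Flows $1,\ldots,M$ have no guarantee. In a *full episode*, flow $k$ receives $c$ tasks in each slot of phase $k$, and additional, guaranteed flows receive $K$ tasks in all. A **$k$-episode**, for $1\le k\le M$, is a full episode with all arrivals from time $t_k$ on removed.

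For each benchmark, we construct a system of service curves, schedulable at capacity $c$, with three properties.

- **P1.** $K\le cT$ and $K+ct_M=\kappa_M cT$.
- **P2.** On a path made of full episodes and $k$-episodes, the guaranteed tasks of each episode must be served by its time $T$.
- **P3.** On a path made of $k$-episodes, with $k$ varying freely, some benchmark run does the following in each $k$-episode. It serves flow $k$ on arrival, the guaranteed tasks by time $T$, and all other tasks by time $2T$.

In both constructions, $\tau$ is an arbitrary positive integer.

**Example 6 (state-based benchmark).** Let $T=M\tau$ and $t_k=k\tau$. There is one guaranteed flow, flow $0$, with the rate-latency curve

$$v_j=c(j-\tau)^+.$$

It receives $K=(M-1)c\tau$ tasks at the start of each episode. Schedulability and P1 are immediate. The curve dominates the staircase $(K,T,2T)$, which gives P2.

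For P3, serve flow $k$ in phase $k$, flow $0$ in the other $M-1$ phases, and flows $1,\ldots,k-1$ during $[T,2T)$. Flow $0$ is empty at the start of the episode, and by any time $t\le T$ it has had at least $c(t-\tau)^+$ tasks served. By (4),

$$u_t(j)+r_t(j)\le c(j-\tau)^+-c(t-\tau)^+\le c(j-t).$$

Later in the episode no guaranteed task is pending, and (3) follows from (1). So the run is always safe.

**Example 7 (clairvoyant benchmark).** Let $T=2^M\tau$ and $t_k=(1-2^{-k})T$ for $k\le M$, and put $t_{M+1}=T$. For $l=1,\ldots,M+1$, let

$$K_l=c(t_l-t_{l-1}),\qquad D_l=T-t_{l-1}.$$

Guaranteed flow $G_l$ has the staircase $(K_l,D_l,2T)$. In a full episode, it receives $K_l$ tasks in slot $t_{l-1}$. All these tasks have deadline $T$, and $K=\sum_l K_l=cT$. This gives P1 and P2.

To check schedulability, write $j=2Th+z$ with $0\le z<2T$. The curves sum to

$$hcT+\sum_{l:\,D_l\le z}K_l.$$

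The $D_l$ are decreasing and $\sum_{l\ge l_0}K_l=cD_{l_0}$. So the last sum is at most $cz$, and the total is at most $cj$.

In a $k$-episode, only $G_1,\ldots,G_k$ among the guaranteed flows receive tasks. For P3, serve $G_l$ in phase $l$ for each $l<k$, and flow $k$ in phase $k$. Then serve $G_k$ during $[t_k,T)$, which is possible because $K_k=c(T-t_k)$. Finally, serve flows $1,\ldots,k-1$ during $[T,2T)$.

The next lemma shows that a scheduler below the threshold must fall behind in some phase.

**Lemma 8.** *In either example, suppose that $\varepsilon:=\kappa_M-c'/c>0$. Fix a causal scheduler of capacity $c'$ that guarantees the system, and fix any sequence of preceding episodes. There is a $k$ such that, if the next episode is a $k$-episode, the expected number of its flow-$k$ tasks pending at time $t_k$ is at least $\varepsilon cT/M$.*

*Proof.* First let the next episode be full. Let $y_k$ count its flow-$k$ tasks that are pending at time $t_k$. By P2, at most $c'T-K$ tasks from flows $1,\ldots,M$ are served during $[0,T)$. These flows receive $ct_M$ tasks, so P1 gives

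$$\sum_{k=1}^M y_k\ge ct_M-(c'T-K)=\varepsilon cT.$$

Hence $\mathbb E[y_k]\ge\varepsilon cT/M$ for some $k$. A $k$-episode agrees with the full episode before time $t_k$. By causality, $y_k$ has the same distribution in both. $\blacksquare$

*Proof of Theorem 4(b).* Take $M=m$ and $\Gamma_k=\{k,\ldots,M\}$. Let the path consist of the single $k$-episode supplied by Lemma 8. The scheduler's expected backlog for $\Gamma_k$ at time $t_k$ is positive. Flows above $k$ receive no tasks, so the run in P3 has no backlog for $\Gamma_k$ at any time. $\blacksquare$

## V. Weighted Delay

In this section, we turn the thresholds into tight bounds on weighted delay, and compare these bounds with the priority vertex rule.

Give each flow a weight $w^\omega\in[1,W]$. A task's *delay* is its service slot minus its arrival slot, as in [1]. A run's total weighted delay is

$$J=\sum_{t\ge1}\sum_{\omega\in\Omega}w^\omega b_t^\omega.$$

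A scheduler is **$R$-competitive** against a benchmark if there is a constant $A$ such that $\mathbb E[J]\le RJ^*+A$. This must hold on every path with finitely many tasks, for the cost $J^*$ of every benchmark run.

Suppose that a flow receives at most $c$ tasks per slot, and that $y$ of its tasks are pending at some time. The $h$th most recent of them has delay at least $\lceil h/c\rceil$. So their total delay is at least

$$\frac{y^2}{2c}. \tag{9}$$

### A. The Best Competitive Ratio

**Theorem 9.** *Fix either benchmark, let $W\ge1$, and suppose that $c\le c'<2c$. Let $m$ be the largest integer with $\kappa_m c\le c'$, and put $\varepsilon:=\kappa_{m+1}-c'/c$.*

*(a) For every deadline-rigid system schedulable at capacity $c$, with weights in $[1,W]$, a deterministic causal scheduler of capacity $c'$ guarantees the system and is $W^{1/(m+1)}$-competitive. This ratio bounds the weighted backlog at every time.*

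*(b) There is a system of service curves schedulable at capacity $c$, with weights in $[1,W]$, for which every $R$-competitive causal scheduler of capacity $c'$ that guarantees the system, even a randomized one, has*

$$R\ge\frac{\varepsilon^2}{6(m+1)^2}\,W^{1/(m+1)}.$$

Explicitly, $m=\lfloor 1/(2-c'/c)\rfloor$ for the state-based benchmark, and $m=\lfloor-\log_2(2-c'/c)\rfloor$ for the clairvoyant one.

Consider the state-based benchmark at $c'=c$. Three flows, only one of which has a guarantee, force a ratio of at least $\sqrt W/96$. By Theorem 3 and the proof below, the two-class rule for the flows of weight at least $\sqrt W$ achieves ratio $\sqrt W$ in every system.

*Proof of Theorem 9.* Put $\gamma:=W^{1/(m+1)}$.

(a) Let $\Gamma_k:=\{\omega\mid w^\omega\ge\gamma^k\}$ for $0\le k\le m$. Apply Theorem 4(a) to $\Gamma_1,\ldots,\Gamma_m$. The scheduler also honors $\Gamma_0=\Omega$, because it is work-conserving and $c'\ge c$.

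Let $\hat w^\omega:=\gamma^k$ for the largest $k\le m$ with $\omega\in\Gamma_k$. Then $\hat w^\omega\le w^\omega\le\gamma\hat w^\omega$, and

$$\sum_{\omega}\hat w^\omega b_t^\omega=b_t^{\langle\Gamma_0\rangle}+\sum_{k=1}^m(\gamma^k-\gamma^{k-1})\,b_t^{\langle\Gamma_k\rangle}.$$

Each term on the right is at most its value under any benchmark run. So the scheduler's weighted backlog is at most $\gamma$ times that run's. Summing over $t$ proves the claim.

(b) Use Example 6 or 7 with $M=m+1$. Give the guaranteed flows weight $1$ and flow $k$ weight $\gamma^k$. Build a path one episode at a time, choosing each $k$ by Lemma 8. These choices depend on the scheduler's distribution but not on its random outcomes.

By (9) and Jensen's inequality, the tasks of a $k$-episode cost the scheduler, in expectation, at least

$$\gamma^k\,\frac{\varepsilon^2cT^2}{2M^2}.$$

In the run of P3, flow $k$ has no delay. At most $cT$ guaranteed tasks have delay below $T$. At most $cT$ other tasks have delay below $2T$. All of these have weight at most $\gamma^{k-1}$, so the episode costs this run at most $3cT^2\gamma^{k-1}$.

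The ratio of the two bounds is $\varepsilon^2\gamma/(6M^2)$ in every episode. Letting the number of episodes grow eliminates the additive constant. $\blacksquare$

If $c'\ge2c$, Theorem 4(a) applies to every $m$. Taking one class for each distinct weight then gives ratio $1$.

### B. The Priority Vertex Rule

The **priority vertex rule** at capacity $c'$ is the work-conserving form of the selection in [1, Sec. V], with priorities ordered by weight. Among the work-conserving schedules that are feasible at capacity $c'$, it minimizes the service to the lightest flow, then the service to the lightest two flows, and so on. Feasibility here means (3) with $c'$ in place of $c$.

For $c'\ge c$, the rule is $W$-competitive against either benchmark, simply because it is work-conserving. The next theorem shows that its order of growth is no better.

**Theorem 10.** *Let $c'\ge c$, $s:=\lceil c'/c\rceil$, and $W>2$. There is a three-flow system of service curves, schedulable at capacity $c$, on which the priority vertex rule at capacity $c'$ has competitive ratio at least $W/(4(s+1)^4)$ against either benchmark.*

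Extra capacity does not help this rule, because it uses that capacity to postpone guaranteed tasks even longer.

*Proof of Theorem 10.* Fix a positive integer $\tau$, and let $T=(s+1)\tau$ and $P=(s+1)^2\tau$. Flows $0$, $1$, and $2$ have weights $1$, $2$, and $W$. Flow $0$ has the staircase $(c'\tau,T,P)$, and the others have no guarantee. Since $c'\tau\le cT$ and $P\ge T$, the system is schedulable at capacity $c$.

Repeat the following arrivals with period $P$. In slot $0$, flow $0$ receives $c'\tau$ tasks and flow $1$ receives $sc'\tau$ tasks. Flow $2$ receives $c$ tasks in each slot of $[s\tau,T)$.

The staircase satisfies $v_j\le c'(j-s\tau)^+$. By (4), leaving flow $0$ unserved until time $s\tau$ is feasible at capacity $c'$. So the rule spends $[0,s\tau)$ on flow $1$. It must then spend all of $[s\tau,T)$ on flow $0$. All $c\tau$ tasks of flow $2$ are pending at time $T$, and by (9) they cost at least $Wc\tau^2/2$. They are cleared before the next period.

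Compare the run of capacity $c$ that gives strict priority to flow $0$, then flow $2$, then flow $1$. It is safe by (4), taking $i$ to be the last time at which flow $0$ was empty. So it belongs to both benchmarks.

This run finishes flow $0$ by time $s\tau$, serves flow $2$ on arrival, and finishes flow $1$ by time $T+s^2\tau\le P$. Its cost per period is at most

$$2(s+1)c'\tau P\le2(s+1)^4c\tau^2.$$

Dividing the two bounds, and letting the number of periods grow, proves the theorem. $\blacksquare$

**[Response Times]** These results do not depend on counting immediate service as zero delay. Adding one slot to every delay adds the same amount to every run's cost, which preserves the competitive ratio in Theorem 9(a). In the lower bounds, taking $\tau\ge W$ makes this addition affect only the constants.

## VI. Scope and Earlier Work

In this section, we show why deadline-rigidness is assumed, and then relate our results to the literature.

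### A. Services That Are Not Deadline-Rigid

For general worst-case services, let the state-based benchmark consist of all sequences of feasible schedules in the sense of [1]. Let the clairvoyant benchmark consist of all capacity-$c$ runs with $\boldsymbol d\ge\boldsymbol\psi(\boldsymbol q)$ on the actual path.

Capacity $2c$ still suffices for any number of nested classes, by a simple doubling argument. Simulate two servers of capacity $c$. One guarantees the system, and the other uses strict priority. In each slot, offer each flow the sum of its two simulated allocations. By induction, each flow's actual cumulative service dominates both simulations.

The smaller thresholds, however, can fail. A *single-task service* [1, Sec. III] bounds a task's delay by $\bar\theta$ provided that it is the only task the flow ever receives, and otherwise guarantees nothing.

**Example 11.** Let $c=c'=1$. Flows $1$ and $2$ have single-task services with $\bar\theta=1$, and flow $3$ has no guarantee. This system satisfies (1).

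In slot $0$, flows $1$ and $2$ each receive a task. A deterministic causal scheduler must serve one of them, say flow $1$. In slot $1$, flows $1$ and $3$ each receive a task, which voids flow $1$'s guarantee. The scheduler must now serve flow $2$. But serving flow $2$ and then flow $3$ would have been a sequence of feasible schedules. So the class $\{3\}$ is not honored against the state-based benchmark.

**Example 12.** Let $c$ flows have single-task services with $\bar\theta=0$. Each receives one task in slot $0$ and another in slot $1$. An additional flow, with no guarantee, receives $c$ tasks in slot $0$.

A clairvoyant run can serve the additional flow at once, since all guarantees will be voided. A causal scheduler must also serve the other $c$ tasks in slot $0$. So honoring even one class against the clairvoyant benchmark requires capacity $2c$.

### B. Relation to Earlier Work

The service model, the feasibility characterization, and the two rules that we analyze are due to Xu and Andersland [1], [2]. Their priority statements concern one slot and are consistent with our results. EDF scheduling of service curves goes back to [4]. The tension between service curves and a second objective, link sharing, was identified in [5].

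Without guarantees, strict priority attains the minima of all nested classes simultaneously. This property underlies the conservation laws and polymatroidal performance regions of multiclass queues [6]. Theorem 4 measures the capacity needed to recover it in the presence of guarantees.

The closest work on one favored class is slack stealing, in which hard real-time tasks are postponed to make room for soft requests [7], [8]. Theorem 3 is a counterpart of that idea for deadline-rigid services, in which favored flows may hold guarantees of their own. Tia, Liu, and Shankar [9] showed that, when the hard tasks have fixed priorities, no algorithm minimizes the response time of every soft request. Our lower bounds place no such restriction on the scheduler, and they come with matching upper bounds.

Comparing a faster online scheduler with a slower benchmark is the resource augmentation method of [10]. For weighted flow time with a common cost function, speed $2+\epsilon$ gives a constant competitive ratio [11]. That model does not impose task-specific hard deadlines. Two of our techniques are standard: examining the last interval in which urgent work is continuously pending, as in the usual analysis of EDF, and rounding weights into geometric classes, as in [12]. We know of no earlier source for the thresholds $\kappa_m$ or for the exponents in Theorem 9.

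## VII. Concluding Remarks

In any one slot, state-based scheduling can realize every priority order. Over time, for deadline-rigid systems without extra capacity, it can always sustain two priority levels but cannot always sustain three. Theorem 4 gives the exact capacity for each further level, and Theorem 9 gives, up to constants, the weighted-delay loss below that capacity.

Two questions remain open. First, we have not determined the best constants in Theorem 9. Second, for general worst-case services against the state-based benchmark, we know only that the threshold for $m$ classes lies between $(2-1/m)c$ and $2c$. Example 11 shows that the lower end is not always sufficient for deterministic schedulers, already when $m=1$.
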